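# The Statistical Price of a Cheap Projection Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-based loss for structured prediction stays consistent when the marginal polytope is replaced by any convex superset. We prove that this replacement can raise the sample complexity from polynomial to exponential. For perfect matchings with $k$ edges, we construct tasks that the marginal polytope learns from $O(k^5)$ examples. For every linear or semidefinite relaxation of size $2^{ck}$ and every kernel, regularized training on $2^{ck/2}$ examples does essentially no better than ignoring the input. This remains true with exact projection and exact decoding at test time. For label ranking, deleting two constraints of the Birkhoff polytope has the same effect. Finally, for output spaces given by an oracle, we show that no learner of any kind can replace oracle calls by data unless it has exponentially many examples.

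## 1 Introduction

In structured prediction, the output is a combinatorial object such as a ranking or a matching. A learner can consult the set of valid outputs while it trains and while it predicts. Conditional random fields and structured SVMs do both. Least-squares surrogates [9, 15] consult it only to predict, and are nevertheless consistent.

Blondel [4] asked whether structure is of any benefit during training, and introduced losses that interpolate between the two approaches. Each is generated by the projection onto a convex set $\mathcal C$ containing the outputs. The whole space gives least squares, and the smallest choice is the marginal polytope $\mathcal M$. All these losses are consistent. From upper bounds and experiments, he suggested that larger sets trade statistical accuracy for cheaper projections.

Upper bounds cannot establish such a trade-off. Indeed, in the Euclidean geometry, the constant in his calibration inequality is the same for every $\mathcal C$. A well-designed relaxation, or a richer kernel with moderately more data, might therefore always match $\mathcal M$. We show that this is false. Our contributions are the following.

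- We prove an unconditional **exponential trade-off** for perfect matchings: either the relaxation or the sample must have size $2^{\Omega(k)}$, whatever the kernel. Both exponents are optimal up to a constant factor. To our knowledge, this is the first sample complexity lower bound for structured prediction derived from extension complexity.
- We prove the same separation for **label ranking**, between the Birkhoff polytope and each superset used in the experiments of [4].
- For output spaces given by an oracle, we prove that **every learner** needs many oracle calls or exponentially many examples. One projection per example is optimal up to a factor polynomial in the output dimension.

**Notation.** We identify an output with its encoding, so that $\mathcal Y\subseteq\{0,1\}^p$ and $\mathcal M=\operatorname{conv}(\mathcal Y)$. Edge sets are identified with their incidence vectors. For a vertex set $U$, $\partial U$ is the set of edges leaving $U$, and $u(\partial U)$ is their total weight under $u$. Unmarked norms are Euclidean.

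## 2 Background and related work

**Projection-based losses.** Let $\Psi(u)$ be $\frac12\|u\|^2$ (Euclidean geometry) or $\langle u,\log u\rangle$ (KL geometry), and let $D$ be its Bregman divergence. For a closed convex set with $\mathcal M\subseteq\mathcal C\subseteq\operatorname{dom}\Psi$, the projection and the loss of [4] are
$$P_{\mathcal C}(\theta)=\operatorname*{argmax}_{u\in\mathcal C}\ \langle\theta,u\rangle-\Psi(u),\qquad S_{\mathcal C}(\theta,u)=\max_{u'\in\mathcal C}\ \langle\theta,u'-u\rangle-\Psi(u')+\Psi(u).$$
For two such sets $\mathcal C'\subseteq\mathcal C$ and $u\in\mathcal C'$, we have [4, 5]
$$0\le D(u,P_{\mathcal C'}(\theta))\le S_{\mathcal C'}(\theta,u)\le S_{\mathcal C}(\theta,u)\le D(u,\nabla\Psi^*(\theta)).\tag{1}$$
The surrogate risk of a model $g$ is $\mathcal S_{\mathcal C}(g)=\mathbb E\,S_{\mathcal C}(g(X),Y)$. The target risk of a predictor $f$ is $\mathcal L(f)=\mathbb E\,L(f(X),Y)$.

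Our target losses $L$ are normalized Hamming distances. For these, calibrated decoding $\hat y(u)$ returns a point of $\mathcal Y$ nearest to $u$. In the Euclidean geometry, the triangle inequality and (1) give
$$\|\hat y(P_{\mathcal M}(\theta))-y\|^2\le4\|P_{\mathcal M}(\theta)-y\|^2\le8S_{\mathcal M}(\theta,y).\tag{2}$$

**Size of a relaxation.** A set has *size at most $r$* if it can be described by one $r\times r$ linear matrix inequality, with any number of auxiliary variables and linear equations. Linear programs with $r$ inequalities are the diagonal case. Sizes add under intersection and do not increase under affine preimages.

Rothvoß [19] proved that every linear description of the perfect matching polytope has exponential size. We need a robust form of this result. Fix $s\in(0,1)$ and consider the matrix with entries $|y\cap\partial U|-s$, indexed by the perfect matchings $y$ and the odd vertex sets $U$ of $K_n$, $n$ even. Its nonnegative rank is $2^{\Omega(n)}$ [6, Theorem 3.1], and so is its positive semidefinite rank [18]. The factorization theorem [12, 22] translates this as follows.

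> **Fact 1.** Fix $s\in(0,1)$. A convex set that contains the perfect matchings of $K_n$, and on which $u(\partial U)\ge s$ for every odd $U$, has size $2^{\Omega(n)}$.

For linear relaxations, our results use only the published bound [6]. The semidefinite case relies on the preprint [18].

**Learning with relaxations.** Kulesza and Pereira [16] showed that approximate inference can break the learning of a fixed linear model. Meshi et al. [17] explained why relaxed training often yields tight relaxations. Sontag et al. [21] gave distributional conditions under which inference can be skipped during training. Chandrasekaran and Jordan [8] quantified the statistical cost of particular relaxations in Gaussian denoising. These works do not give a lower bound that holds over all relaxations and all feature maps.

**Lower bounds for kernels.** A space of small dimension cannot correlate with many orthogonal targets [3, 14]. Daniely et al. [10] proved limits on kernels combined with convex surrogates for agnostic halfspaces. Such arguments do not suffice here, because the projection and the decoder are nonlinear. In fact, a *linear* model followed by the decoder solves our tasks. We must show that the relaxed loss leads training away from every such model. Our method resembles pseudo-calibration [2]: we replace the labels by infeasible points that have the same correlations with all available models.

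## 3 The price of projecting onto a superset

We consider two output spaces. In **matching**, $\mathcal Y$ consists of the perfect matchings of $K_{2k}$. In **ranking**, it consists of those of $K_{k,k}$, that is, of the permutation matrices. In both cases $p\le2k^2$, and projection onto $\mathcal M$ takes polynomial time, by [11] and the ellipsoid method. The target loss is the fraction of missed edges,
$$L(\hat y,y)=\|\hat y-y\|^2/(2k)=1-\langle\hat y,y\rangle/k .$$

Given $c>0$, we call a closed convex set with $\mathcal M\subseteq\mathcal C\subseteq\operatorname{dom}\Psi$ **cheap** in the following cases.

- For matching, $\mathcal C$ has size at most $2^{ck}$.
- For ranking, $\mathcal C$ contains the polytope obtained from the Birkhoff polytope by deleting the sum constraints of two prescribed columns.

The second class includes the row-stochastic matrices, the unit cube and $\operatorname{dom}\Psi$. Deleting only one column constraint would leave the Birkhoff polytope unchanged.

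> **Theorem 1 (Minimizing a cheap loss leads to wrong predictions).** For every $\varepsilon\in(0,1/3)$ there is $c>0$ such that the following holds for all large $k$, for matching and for ranking. There is a finite family of distributions, called tasks, with a common input marginal on $\{0,1\}^d$, $d\le k^2$. For each geometry there is a constant model $\bar\theta\in\mathbb R^p$ with entries $O(\log k)$. They have two properties.
>
> **(a)** On every task, regularized empirical minimization of the Euclidean loss $S_{\mathcal M}$ over linear models, from $n\ge2^{12}k^5/\varepsilon^2$ examples, returns $\hat g$ with $\mathbb E\,\mathcal L(\hat y\circ P_{\mathcal M}\circ\hat g)\le\varepsilon$.
>
> **(b)** Let $\mathcal G$ be any linear space of models of dimension at most $2^{ck}$. For all but a $2^{-ck}$ fraction of the tasks,
> $$\mathcal L(\hat y\circ P_{\mathcal C'}\circ g)\ \ge\ \frac13-\varepsilon-\frac{2^{13}}{\varepsilon^2}\cdot\frac{\mathcal S_{\mathcal C}(g)-\mathcal S_{\mathcal C}(\bar\theta)}{k}\tag{3}$$
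> holds simultaneously for both geometries, all cheap $\mathcal C$, all closed convex $\mathcal C'$ with $\mathcal M\subseteq\mathcal C'\subseteq\mathcal C$, and all $g\in\mathcal G$.

The tasks are described in §4 and the proof is in §A.1–A.4. By (3), a model that does as well as a constant on its own surrogate risk has target risk at least $1/3-\varepsilon$. On these tasks, a constant prediction already has risk at most $1/3+\varepsilon$.

The choice $\mathcal C'=\mathcal C$ is the pipeline of [4]. The choice $\mathcal C'=\mathcal M$ shows that the damage is done **during training**, and that exact oracles at test time do not repair it. There is no bound on the norm of $g$, and $\mathcal C$ may be chosen with full knowledge of the task.

**Sample complexity.** Call an estimator a *kernel method* if it returns $\hat g=\theta_0+\sum_{i=1}^nK(\cdot,x_i)\theta_i$ with $\theta_i\in\mathbb R^p$, where the kernel $K$ does not depend on the labels. The next result is proved in §A.5.

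> **Proposition 2 (Cheap sets need exponentially many examples).** Let $k$ be large, $\mathcal C$ cheap, $\mathcal C'$ as above and $n\le2^{ck/2}$. Suppose that a kernel method satisfies $\mathbb E\,\mathcal S_{\mathcal C}(\hat g)\le\mathcal S_{\mathcal C}(\bar\theta)+o(k)$ uniformly over the tasks. Then, on some task,
> $$\mathbb E\,\mathcal L(\hat y\circ P_{\mathcal C'}\circ\hat g)\ge1/3-2\varepsilon .$$
> The hypothesis holds for empirical minimization of $S_{\mathcal C}$ with penalty $\lambda\|g\|^2$, for any kernel $1+K$ with $K(x,x)\le1$ and any $k^2/n\le\lambda\le k^{-2}$. In the KL geometry, this last assertion assumes $\mathcal C\subseteq[0,1]^p$.

**Optimality.** The matching polytope has size $2^{O(k)}$ [11]. Our inputs take at most $2^{2k}$ values, so least squares with a lookup table learns the tasks from $2^{O(k)}$ examples. Hence neither exponent can be improved by more than a constant factor.

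**Scope.** Some condition on the surrogate risk is unavoidable. With $\mathcal C=\mathbb R^p$, the linear model of §A.1 decodes well, although least squares would never select it. Theorem 1 does not cover learned features, other decoders, or sets $\mathcal C$ that vary with the example. We treat arbitrary learners in §5.

## 4 Hard tasks for the Birkhoff and matching polytopes

Set $\eta=\varepsilon/16$. Let $N$ be the largest integer with $N\equiv2\pmod4$ and $N\le\eta^3k/1000$. Let $m=\lfloor c_1N/2\rfloor$, where $c_1\in(0,1]$ is the constant of Lemma 1 in §A.2 for $s=\eta/2$. Choose $c$ so that $ck\le m/40$ for large $k$.

A task is a vector $a=(a_0,\dots,a_m)\in\mathbb Z_3^{m+1}$. The input contains a uniform $\xi\in\{0,1\}^m$. The bit to be learned is
$$b=1\Big[a_0+\sum_{i=1}^m a_i\xi_i=0\text{ in }\mathbb Z_3\Big].$$
Let $b'$ equal $b$ with probability $1-\eta$, and $1-b$ otherwise. We declare some edges *allowed*, depending on the task and the input. All other edges are *forbidden*.

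**Counter.** Take vertices $o$ and $v_{i,j}^\pm$, for $0\le i\le m$ and $j\in\mathbb Z_3$. Allow the edges
$$o\,v_{0,a_0}^-,\qquad v_{i,j}^-v_{i,j}^+,\qquad v_{i-1,j}^+v_{i,\,j+a_i\xi_i}^- .$$
By induction on $i$, exactly one matching of these edges covers $o$ and all the $v_{i,j}^-$. It follows the partial sums and leaves a single vertex $v^\star=v_{m,j}^+$ uncovered, where $j=a_0+\sum_ia_i\xi_i$. We call it the *counter matching*. The *side* of $v_{m,j}^+$ is $1[j=0]$, so $v^\star$ has side $b$.

**Tail.** Take a path of $2\ell$ allowed edges, with endpoints $t_0$ and $t_1$. Let $T_i$ be the perfect matching of this path with $t_i$ removed. The sets $T_0,T_1$ are disjoint and have $\ell$ edges each. The tail uses all vertices not needed elsewhere. We write $\kappa=k-\ell$.

**Birkhoff polytope.** Allow the edge from each $v_{m,j}^+$ of side $i$ to $t_i$. The label $Y$ consists of the counter matching, the edge $v^\star t_{b'}$, and $T_{b'}$.

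The rows are $o$, the vertices $v_{i,j}^+$, and the tail vertices at odd distance from $t_0$. The other vertices are the columns, and $t_0,t_1$ are the two prescribed ones. Here $\kappa=3m+4$.

**Matching polytope.** Add a block $B$ of $N+2$ vertices. The input now also contains an independent uniform bisection $(B_0,B_1)$ of $B$. Both halves have even size. Allow the edges inside $B_i$, the edges from $t_i$ to $B_i$, and the edges from each $v_{m,j}^+$ of side $i$ to $B_i$.

The label $Y$ contains the counter matching and $T_{b'}$. It matches $v^\star$ to a uniform vertex of $B_b$, and $t_{b'}$ to a uniform remaining vertex of $B_{b'}$. The other $N$ vertices are matched uniformly at random subject to using the fewest edges between the halves. That number is zero if $b'=b$ and one otherwise. Here $\kappa=3m+5+N/2$.

**Common properties.** The feature vector is $x=(1,\xi)$. For matching, we append the indicators of the vertices of $B_1$ and of the edges between the halves. For ranking, we regard the bisection as taking a single value. For large $k$, both constructions satisfy $\kappa\le\eta^3k/300$, $d\le k^2$, and the following.

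- **(P1)** The indicator vector of the forbidden edges is $A_ax$, where each row of $A_a$ has at most two nonzero entries, equal to $\pm1$.
- **(P2)** The label has one forbidden edge with probability $\eta$, and none otherwise.
- **(P3)** Every perfect matching without forbidden edges contains $T_b$.

For (P3) in the matching case, $v^\star$ takes one vertex of the even set $B_b$, so $t_b$ must take another.

**Decoys.** For $\alpha,s\in[0,1]$, we define a vector $z(\alpha,s)$, depending on the task and the input. It has weight $1$ on the counter matching, $\alpha$ on each edge of $T_1$, and $1-\alpha$ on each edge of $T_0$. Its other nonzero weights are as follows.

- For ranking, it has weight $1-s$ on $v^\star t_b$ and $s$ on $v^\star t_{1-b}$.
- For matching, it spreads total weights $1$, $\alpha$, $1-\alpha$ and $s$ evenly over the edges $v^\star$–$B_b$, $t_1$–$B_1$, $t_0$–$B_0$ and $B_0$–$B_1$, respectively. Inside each half it has the constant weight that makes all degrees equal to one.

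The map $z$ is affine in $(\alpha,s)$. Its slope $\Gamma=\partial z/\partial\alpha$ depends only on the bisection, and not on $a$ or $\xi$.

By symmetry, $z(\alpha,|\alpha-b|)$ would be the mean label if $b'$ were drawn as Bernoulli$(\alpha)$. Writing $\alpha_0=\eta$ and $\alpha_1=1-\eta$, we obtain
$$z(\alpha,|\alpha-b|)\in\mathcal M,\qquad \mu(x):=\mathbb E[Y\mid x]=z(\alpha_b,\eta).\tag{4}$$
By (P3), a point of $\mathcal M$ with little forbidden weight must have a tail that follows $b$. Cheap sets lose this implication, as we prove in §A.2.

> **Proposition 3 (Cheap sets contain the decoys).** Fix a task and a cheap $\mathcal C$. For all but an $o(1)$ fraction of bisections, $z(\alpha,s)\in\mathcal C$ for every $\xi$, every $\alpha\in[0,1]$ and every $s\in[\eta/2,1]$. The $o(1)$ is uniform in the task and in $\mathcal C$.

The surrogate risk compares models only through their correlations with $\mu$. We will show that these correlations are unchanged if, on almost all inputs, $\alpha_b$ is replaced by its average $\bar\alpha=(1+\eta)/3$. When $\mathcal C$ contains the resulting points, training treats them as the truth. Their tail carries no information about $b$.

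## 5 Necessity of the oracle for arbitrary learners

We now drop every restriction on the model, the loss and the decoder. Any lower bound must then prevent the learner from simulating the oracle, so we let $\mathcal Y$ be unknown to it.

The learner receives $n$ examples and a test input. It may exchange messages with an oracle that knows $\mathcal Y$, and it outputs any $\hat y\in\{0,1\}^p$. We count all bits exchanged, during training and for that one test input. The loss is $\|\hat y-y\|^2/p$.

> **Theorem 4 (Data cannot replace oracle calls).** For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all large $p$ and all large odd $d$. There is a family of problems, with $\mathcal Y\subseteq\{0,1\}^p$ and inputs of dimension at most $d+p$, in each of which $Y=\operatorname{argmax}_{y\in\mathcal Y}\langle WX,y\rangle$ for some matrix $W$. It has two properties.
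>
> **(a)** Averaged stochastic gradient descent on the Euclidean loss $S_{\mathcal M}$ reaches expected risk $\varepsilon$ from $d\cdot\operatorname{poly}(p/\varepsilon)$ examples, with one projection per example.
>
> **(b)** Every learner that uses at most $2^{cp}$ examples and exchanges at most $cd$ bits has expected risk at least $1/2-\varepsilon$ on some problem.

The proof is in §A.6. A maximum a-posteriori (MAP) query $\theta$ matters only through the signs of $\langle\theta,v\rangle$ for $v\in\{-1,0,1\}^p$. There are $2^{O(p^2)}$ such sign patterns, so a call costs $O(p^2)$ bits, and $\Omega(d/p^2)$ calls are necessary. Likewise, $d/\operatorname{poly}(p)$ calls are necessary for projection or marginal inference at $\operatorname{poly}(p)$ bits of precision.

For instance, take $d$ of order $p^4$. The projection loss then needs polynomially many examples. Any method that trains without an oracle and makes at most $p$ MAP calls per prediction needs $2^{\Omega(p)}$.

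## 6 Conclusion

Structural information during training can be worth exponentially many examples. Consistency does not detect this, since it holds for every superset of the marginal polytope. For perfect matchings, no relaxation of subexponential size recovers the benefit, even though the exact projection is tractable. Our tasks are worst-case constructions and the constant $c$ is small. It remains open which natural data distributions make a given superset safe.

# Appendix

## A Proofs

We use three standard guarantees for convex losses [20, Chapters 13–14]. Let $\hat w$ minimize the empirical risk plus $\lambda\|w\|^2$, and let $w$ be any fixed parameter.

- **(G1)** For a $G$-Lipschitz loss, $\mathbb E\,\mathcal S(\hat w)\le\mathcal S(w)+\lambda\|w\|^2+2G^2/(\lambda n)$.
- **(G2)** For a nonnegative $\beta$-smooth loss and $\lambda\ge2\beta/n$, $\mathbb E\,\mathcal S(\hat w)\le\big(1+\frac{48\beta}{\lambda n}\big)\big(\mathcal S(w)+\lambda\|w\|^2\big)$.
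- **(G3)** For a $G$-Lipschitz loss and $\|w\|\le R$, averaged stochastic gradient descent with step $R/(G\sqrt n)$ has expected risk at most $\mathcal S(w)+GR/\sqrt n$.

### A.1 Learning with the marginal polytope (Theorem 1(a))

Let $W=-kA_a$ and $\theta=Wx$. By (P1), $\|W\|_F\le2k^2$. By (P2), $\mathbb E[-\langle\theta,Y\rangle\mid x]=\eta k$.

Write $u\in\mathcal M$ as the mean of a random matching $Y'$, and let $t$ be the probability that $Y'$ has a forbidden edge. Then $\langle\theta,u\rangle\le-kt$. Fix a perfect matching $y_0\supseteq T_b$. By (P3),
$$k-\|u\|^2=\mathbb E\|Y'-u\|^2\le\mathbb E\|Y'-y_0\|^2\le2kt+2\kappa .$$
Hence $\langle\theta,u\rangle-\frac12\|u\|^2+\frac k2\le\kappa$ for every $u\in\mathcal M$. This gives $\mathcal S_{\mathcal M}(W)\le\eta k+\kappa\le2\eta k$.

The gradient of the loss in $W$ is $(P_{\mathcal M}(Wx)-y)x^\top$, of norm at most $\sqrt2\,k^{3/2}$. With $\lambda=(kn)^{-1/2}$, (G1) gives $\mathbb E\,\mathcal S_{\mathcal M}(\hat g)\le2\eta k+8k^{7/2}/\sqrt n$. By (2), the expected target risk is at most $8\eta+32k^{5/2}/\sqrt n\le\varepsilon$. $\square$

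### A.2 Cheap sets contain the decoys (Proposition 3)

Let $N\equiv2\pmod4$. Call $U\subseteq[N]$ *balanced* if $|U|=N/2$, an odd number. Let $\zeta_{U,t}$ be the edge vector of $K_N$ that spreads total weight $t$ evenly over $\partial U$, is constant on the other edges, and has all degrees equal to one. It is affine in $t$.

Fact 1 says that a small relaxation contains *some* point violating an odd cut. We need it to contain almost all of these specific points.

> **Lemma 1 (Small relaxations contain most symmetric violators).** For every $s\in(0,1)$ there is $c_1\in(0,1]$ such that the following holds for large $N$. Let $\mathcal K$ be a closed convex set of size at most $2^{c_1N}$ containing the perfect matchings of $K_N$. Then $\zeta_{U,s}\in\mathcal K$ for all but a $2^{-c_1N}$ fraction of the balanced sets $U$.

**Proof.** Call $U$ *bad* if $\zeta_{U,s}\notin\mathcal K$, and suppose that a fraction $\delta>0$ is bad. Let $r$ be the size of $\mathcal K$. Let $\mathcal F$ be the polytope of nonnegative edge vectors with all degrees equal to one.

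*Separating functions.* For bad $U$, choose an affine $h_U$ that is nonnegative on $\mathcal K$ and negative at $\zeta_{U,s}$. The point $\zeta_{U,1}$ is the average of the matchings that cross $\partial U$ once, so it lies in $\mathcal K$. Hence $t\mapsto h_U(\zeta_{U,t})$ has positive slope. Scale $h_U$ to make this slope one. Then
$$h_U(\zeta_{U,t})\le t-s\quad\text{for all }t.\tag{5}$$
For the other balanced sets, put $h_U=0$.

*They are bounded on $\mathcal F$.* Let $u_c$ have all entries $1/(N-1)$. It lies in $\mathcal K$ and equals $\zeta_{U,t}$ for some $t\le N$. Thus $0\le h_U(u_c)\le N$.

For $u\in\mathcal F$, the two points $u_c\pm(u-u_c)/(2N)$ have unit degrees and entries at least $1/(2(N-1))$. A cut with at least three vertices on each side has at least $3(N-3)\ge2(N-1)$ edges. Both points therefore give weight at least one to every odd cut. By Edmonds' theorem [11] they lie in the perfect matching polytope, where $h_U\ge0$. It follows that $|h_U(u)-h_U(u_c)|\le2N^2$, so $|h_U|\le3N^2$ on $\mathcal F$.

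*Random symmetrization.* Fix a balanced $U$ and $u\in\mathcal F$, and let $\pi$ be a uniform permutation of the vertices. Given $\pi U=U'$, the mean of $\pi u$ is $\zeta_{U',u(\partial U)}$. By (5),
$$\mathbb E\,h_{\pi U}(\pi u)\le\delta\,\big(u(\partial U)-s\big).$$
Draw $J=\lceil72N^6/(\delta s)^2\rceil$ independent permutations. By Hoeffding's inequality,
$$\frac1J\sum_{j=1}^Jh_{\pi_jU}(\pi_ju)\le\delta\,\big(u(\partial U)-s/2\big)\tag{6}$$
fails with probability at most $e^{-N^2}$.

A vertex of $\mathcal F$ is determined by its support, so there are at most $2^{N^2}$ pairs of a set $U$ and a vertex $u$. Some choice of the $\pi_j$ satisfies (6) for all these pairs. Both sides are affine in $u$, so (6) then holds on all of $\mathcal F$.

*Applying Fact 1.* The set $\mathcal K'=\{u\in\mathcal F:\pi_ju\in\mathcal K\text{ for all }j\}$ contains the perfect matchings and has size at most $Jr+N^2$. The left side of (6) is nonnegative on it. Hence $u(\partial U)\ge s/2$ on $\mathcal K'$ for every balanced $U$.

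Put $n=N/2-1$, which is even. Restrict $\mathcal K'$ by matching the last $n+2$ vertices in fixed pairs. Any odd subset of the first $n$ vertices becomes balanced after adding some of these pairs, and its cut weight does not change. Fact 1 applies to the restriction, so $Jr+N^2\ge2^{c_0N}$ for some $c_0>0$ depending only on $s$.

Take $c_1=\min(1,c_0/4)$. If $r\le2^{c_1N}$ and $\delta>2^{-c_1N}$, then $Jr+N^2=O(N^62^{3c_1N})$, a contradiction for large $N$. $\square$

**Proof of Proposition 3.** For ranking, $z(\alpha,s)$ is nonnegative and has unit degree at every vertex other than $t_0,t_1$. It therefore lies in $\mathcal C$.

For matching, by convexity it suffices to treat $\alpha\in\{b,1-b\}$ and $s\in\{\eta/2,1\}$. If $\alpha=b$, an even number of vertices remains in each half once $v^\star$ and $t_b$ are matched. Mixing uniform matchings with zero and with two crossing edges shows that $z(b,s)\in\mathcal M$. Also $z(1-b,1)\in\mathcal M$ by (4).

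It remains to treat $z(1-b,\eta/2)$. Fix $\xi$ and distinct $w,w'\in B$. Let $y'$ consist of the counter matching, $T_{1-b}$, and the edges $v^\star w$ and $t_{1-b}w'$. Let $\mathcal K$ be the set of edge vectors $u$ on $B\setminus\{w,w'\}$ with $y'+u\in\mathcal C$. It satisfies the hypotheses of Lemma 1 and does not depend on the bisection.

Given $w\in B_b$ and $w'\in B_{1-b}$, the set $B_b\setminus\{w\}$ is a uniform balanced subset of $B\setminus\{w,w'\}$. Hence
$$y'+\zeta_{B_b\setminus\{w\},\,\eta/2}\in\mathcal C$$
except with conditional probability $2^{-c_1N}$. The average of these points over $w\in B_b$ and $w'\in B_{1-b}$ is $z(1-b,\eta/2)$. A union bound over $(\xi,w,w')$ gives a failure probability of at most $2^m(N+2)^22^{-c_1N}=o(1)$. $\square$

### A.3 Technical lemma

Approximate orthogonality would only handle models of bounded norm. The next lemma makes it exact by changing a few values. It uses maximum-volume bases, also known as barycentric spanners [1].

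> **Lemma 2 (Exact orthogonalization).** Let $V$ be a linear space of real functions, of dimension at most $q$, on a set $\Xi$ of size $T$. Let $(\chi(\xi))_{\xi\in\Xi}$ be centered, uncorrelated random variables of variance at most one. Let $\delta,\eta\in(0,1)$ and $T\ge32q^3/(\delta^3\eta^2)$. There is a set $E$ of size at most $\delta T$ such that, with probability at least $1-\delta$, some $\tilde\chi\perp V$ satisfies $\tilde\chi=\chi$ outside $E$ and $|\tilde\chi|\le\eta$ on $E$.

**Proof.** Choose $\psi\colon\Xi\to\mathbb R^q$ whose coordinates span $V$. Let $J=\lfloor\delta T/q\rfloor\ge\delta T/(2q)$. Successively remove disjoint sets $E_1,\dots,E_J$ from $\Xi$, where $E_j$ indexes a basis of maximum volume for the span of the vectors $\psi(\xi)$ not yet removed. Let $E$ be their union.

By Cramer's rule, for every $\xi\notin E$ and every $j$,
$$\psi(\xi)=\sum_{e\in E_j}\lambda_e(\xi)\psi(e),\qquad|\lambda_e(\xi)|\le1 .$$
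Put $R_e=\sum_{\xi\notin E}\chi(\xi)\lambda_e(\xi)$. Then $\mathbb ER_e^2\le T$, and for every $j$,
$$\sum_{\xi\notin E}\chi(\xi)\psi(\xi)=\sum_{e\in E_j}R_e\psi(e).$$

By Markov's inequality, $\sum_{e\in E}R_e^2\le JqT/\delta$ with probability at least $1-\delta$. In that case, $J'\ge J/2$ of the sets $E_j$ satisfy $\max_{e\in E_j}R_e^2\le2qT/\delta$. Define $\tilde\chi(e)=-R_e/J'$ on these sets, $\tilde\chi=0$ on the rest of $E$, and $\tilde\chi=\chi$ outside $E$. Then $\sum_\xi\tilde\chi(\xi)\psi(\xi)=0$, and on $E$,
$$|\tilde\chi|\le\frac2J\sqrt{\frac{2qT}\delta}\le\sqrt{\frac{32q^3}{\delta^3T}}\le\eta .\qquad\square$$

### A.4 The lower bound (Theorem 1(b))

**Replacing the labels.** Let $\chi(\xi)=\alpha_b-\bar\alpha$. For $\xi\ne\xi'$, the vectors $(1,\xi)$ and $(1,\xi')$ are linearly independent over $\mathbb Z_3$. For a uniform task, the variables $\chi(\xi)$ are therefore centered and pairwise independent.

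For each bisection, let $V$ be spanned by the constants and the functions $\xi\mapsto\langle g(x),\Gamma\rangle$, $g\in\mathcal G$. This space does not depend on the task, and its dimension is at most $2^{m/4}$. For large $k$, Lemma 2 applies with $T=2^m$ and $\delta=2^{-m/20}$.

By Markov's inequality, for all but a fraction $\sqrt\delta\le2^{-ck}$ of the tasks, $\tilde\chi$ exists for all but a fraction $\sqrt\delta$ of the bisections. Fix such a task. Since $\tilde\chi$ has mean zero over $\xi$, the mean of $\chi$ is at most $2\delta$ in absolute value. Hence
$$\mathbb P(b'=1)\ge\bar\alpha-2\delta\ge1/3.\tag{7}$$

Now fix $\Psi,\mathcal C,\mathcal C'$ and $g$. Call a bisection *good* if $\tilde\chi$ exists and the conclusion of Proposition 3 holds for it. Define
$$\tilde z(x)=\begin{cases}\mu(x)-\tilde\chi(\xi)\Gamma=z(\alpha_b-\tilde\chi(\xi),\eta)&\text{on good bisections,}\\ \mu(x)&\text{otherwise.}\end{cases}$$
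Call $x$ *regular* if its bisection is good and $\xi\notin E$. Irregular inputs have probability $\nu=o(1)$, so we may assume $\nu\le\eta^3/300$.

On regular inputs, $\tilde z=z(\bar\alpha,\eta)$. On $E$, we have $\alpha_b-\tilde\chi\in[0,1]$ because $|\tilde\chi|\le\eta$. Thus $\tilde z(x)\in\mathcal C$ for every $x$. Since $\tilde\chi\perp V$,
$$\mathbb E\langle g(X)-\theta,\ \mu(X)-\tilde z(X)\rangle=0\quad\text{for every constant }\theta.\tag{8}$$

**The constant model.** Let $\bar u$ equal $\bar\alpha$ on $T_1$ and $1-\bar\alpha$ on $T_0$. On the other edges that can occur in a label of some task, let it equal $1/N$ if the edge touches $B$, and $1$ if not. On all remaining edges, let it equal $k^{-2}$. Set $\bar\theta=\nabla\Psi(\bar u)$.

At most $12m+12$ edges receive weight $1$, and at most $\binom{N+2}2+5(N+2)\le2N^2$ receive weight $1/N$. So $\bar u$ has total weight at most $4\kappa$ outside $T_0\cup T_1$, and at most $4k$ overall.

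Every $z(\alpha,s)$ satisfies $0\le z\le4\bar u$. In both geometries, the contribution of an edge $e$ to $D(z,\bar u)$ is at most $(z_e-\bar u_e)^2/\bar u_e\le9\bar u_e$. When $\alpha=\bar\alpha$, the tail contributes nothing. Therefore
$$D(z(\alpha,s),\bar u)\le36k,\qquad D(z(\bar\alpha,s),\bar u)\le36\kappa.\tag{9}$$

**Small surrogate risk forces an uninformative projection.** Let $\Delta=\mathcal S_{\mathcal C}(g)-\mathcal S_{\mathcal C}(\bar\theta)$. The function
$$\Phi(\theta,u)=S_{\mathcal C}(\theta,u)-D(u,\bar u)$$
is affine in $u$, with slope $\bar\theta-\theta$. By the last inequality of (1), and then by (8),
$$\Delta\ \ge\ \mathbb E\,\Phi(g(X),Y)=\mathbb E\,\Phi(g(X),\mu(X))=\mathbb E\,\Phi(g(X),\tilde z(X)).$$
On irregular inputs, $\Phi(g(x),\tilde z)\ge-36k$ by (1) and (9).

On regular inputs, let $z^+=z(\bar\alpha,|\bar\alpha-b|)\in\mathcal M$ and $z^-=z(\bar\alpha,\eta/2)\in\mathcal C$. Since $\eta\le|\bar\alpha-b|\le1$, we have $\tilde z=tz^++(1-t)z^-$ for some $t\in[\eta/2,1]$. Write $\hat u=P_{\mathcal C'}(g(x))$. By affinity, (1) and (9),
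$$\Phi(g(x),\tilde z)\ \ge\ tS_{\mathcal C}(g(x),z^+)-36\kappa\ \ge\ \tfrac\eta2D(z^+,\hat u)-36\kappa .$$
Taking expectations gives
$$\mathbb E\big[1_{\rm regular}\,D(z^+,\hat u)\big]\le\tfrac2\eta\,(\Delta+36\kappa+36\nu k).\tag{10}$$

**Decoding.** Fix a regular input and put $\tau_e=|z_e^+-\hat u_e|$. Since $z_e^+\le1$, Taylor's formula shows that in both geometries the contribution $D_e$ of $e$ to $D(z^+,\hat u)$ is at least $\tau_e^2/(2+2\tau_e)$. If $\tau_e\ge\eta$, this is at least $\eta\tau_e/4$. In all cases, $\tau_e\le\eta+4D_e/\eta$.

The decoded matching $\hat y$ maximizes $\langle\hat u,\cdot\rangle$ over $\mathcal Y$. For any perfect matching $y_0\supseteq T_0$, we obtain
$$\langle z^+,y_0-\hat y\rangle\le\langle z^+-\hat u,y_0-\hat y\rangle\le2k\eta+\tfrac4\eta D(z^+,\hat u).$$

Let $j=|\hat y\cap T_1|$. A matching has at most $\ell$ edges in the tail, and $z^+$ has total weight $\kappa$ outside it. Hence
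$$\langle z^+,\hat y\rangle\le\bar\alpha j+(1-\bar\alpha)(\ell-j)+\kappa,\qquad\langle z^+,y_0\rangle\ge(1-\bar\alpha)\ell .$$
As $1-2\bar\alpha\ge1/4$, it follows that $j\le4\kappa+8k\eta+\frac{16}\eta D(z^+,\hat u)$. Using $j\le k$ on irregular inputs, (10) yields
$$\mathbb E\,j\le\nu k+4\kappa+8k\eta+\tfrac{32}{\eta^2}(\Delta+36\kappa+36\nu k).$$

When $b'=1$, the prediction misses at least $\ell-j$ edges of the label. By (7),
$$\mathcal L(\hat y\circ P_{\mathcal C'}\circ g)\ge\frac{\ell/3-\mathbb Ej}k\ge\frac13-8\eta-\frac{1200}{\eta^2}\Big(\frac\kappa k+\nu\Big)-\frac{32}{\eta^2}\,\frac\Delta k .$$
Finally, $\kappa/k+\nu\le\eta^3/150$ and $\eta=\varepsilon/16$, which gives (3). $\square$

### A.5 Kernel methods (Proposition 2)

Draw the task uniformly. The training inputs are independent of it. They determine a space of dimension at most $p(n+1)\le2^{ck}$ that contains $\hat g$. So (3) holds for $\hat g$ with probability at least $1-2^{-ck}$.

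On the remaining event, $\Delta\ge-\mathcal S_{\mathcal C}(\bar\theta)$, and $\mathcal S_{\mathcal C}(\bar\theta)\le\mathbb E\,D(Y,\bar u)=O(k\log k)$. Consequently,
$$\mathbb E\,\mathcal L+\frac{2^{13}}{\varepsilon^2k}\,\mathbb E\Delta\ge\frac13-\varepsilon-o(1).$$
If $\mathbb E\Delta\le o(k)$, the claimed bound holds on average over the tasks, and hence for one of them.

The regularized minimizer is a kernel method by the representer theorem. The constant model has squared norm $O(k^2\log^2k)$, so its penalty is $O(\log^2k)$. In the Euclidean geometry, the loss is $2$-smooth in $g$ and we apply (G2). In the KL geometry with $\mathcal C\subseteq[0,1]^p$, it is $2k$-Lipschitz and we apply (G1). Since $\lambda n\ge k^2$, both give $\mathbb E\Delta\le O(\log^2k)$. $\square$

### A.6 Arbitrary learners (Theorem 4)

We need a small-advantage form of the Gap-Hamming lower bound [7]. We derive it from the following inequality of Hadar et al. [13, Eq. (10)]. Suppose that Alice and Bob hold uniform strings $\xi,w\in\{\pm1\}^d$ whose coordinate pairs are independent with correlation $\rho$. If $\Pi$ is the transcript of a $Q$-bit protocol, then $\mathrm{KL}(P^\rho_{\xi,\Pi}\,\|\,P^0_{\xi,\Pi})\le\rho^2Q$.

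> **Lemma 3 (Guessing the sign of an inner product).** For every $\varepsilon>0$ there is $c>0$ such that the following holds for large odd $d$. On independent uniform $\xi$ and $w$, no randomized protocol with at most $cd$ bits lets Alice output $1[\langle w,\xi\rangle>0]$ with probability above $1/2+\varepsilon$.

**Proof.** Otherwise, after fixing their coins, there are deterministic protocols with $d\to\infty$, $Q/d\to0$ and success probability above $1/2+\varepsilon$. Let $f\in\{0,1\}$ be the output and $Z=\langle w,\xi\rangle/\sqrt d$. Along a subsequence, $(f,Z)$ converges in law to $(f_\infty,Z_\infty)$, with $Z_\infty$ standard normal.

Fix $s\in\mathbb R$ and let $\rho=s/\sqrt d$. The inequality above and Pinsker's inequality give $\mathbb E_\rho f-\mathbb E_0f\to0$.

The likelihood ratio $\prod_i(1+\rho w_i\xi_i)$ is a function of $Z$ that converges locally uniformly to $e^{sZ-s^2/2}$. Its second moment is at most $e^{s^2}$, so it is uniformly integrable. Hence $\mathbb E[f_\infty e^{sZ_\infty}]=e^{s^2/2}\,\mathbb Ef_\infty$ for every $s$. By uniqueness of the Laplace transform, $f_\infty$ is independent of $Z_\infty$. The success probability thus tends to $1/2$, a contradiction. $\square$

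**The problems.** Fix an integer $h\ge2/\varepsilon$, and let $p_0=\lfloor\varepsilon p/4\rfloor$ and $p_1=p-p_0-h-1$. Choose $(h+1)H$ *keys* in $\{0,1\}^{p_0}$, where $H=\lfloor2^{p_0}/(h+1)\rfloor$. For a key $\omega$ and a level $t\in\{0,\dots,h+1\}$, let
$$y(\omega,t)=\big(\omega,\ 1^t0^{h+1-t},\ (t\bmod2)\,\mathbf 1_{p_1}\big).$$

A problem consists of $w\in\{\pm1\}^d$ and a map $F$ from the keys to $\{0,\dots,h\}$ that takes each value $H$ times. Its output space is
$$\mathcal Y=\big\{y(\omega,t):t\in\{F(\omega),F(\omega)+1\}\big\}.$$

To draw an example, take $\xi\in\{\pm1\}^d$ and $t\in\{1,\dots,h\}$ independent and uniform. Put $\sigma=1[\langle w,\xi\rangle>0]$, and take $\omega$ uniform in $F^{-1}(t-\sigma)$. The input is $x=(\xi/\sqrt d,\,2\omega-\mathbf 1)$ and the label is $y(\omega,t)$. Note that $t=F(\omega)+\sigma$.

**Proof of (a).** Let $Z=\langle w,\xi\rangle/\sqrt d$, and consider the linear model
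$$\theta=Wx=\big(R(2\omega-\mathbf 1),\ \beta Z\,\mathbf 1_{h+1},\ 0\big).$$
Compared with the label $y$, the other output with the same key scores $\beta|Z|$ less. Any output with another key scores at least $R-p\beta|Z|$ less. Taking $R>p\beta\sqrt d$ shows that the label is the unique maximizer for some $W$.

For the risk bound we choose $R$ independently of $d$. By convexity of $\Psi$, for $R>p$,
$$S_{\mathcal M}(\theta,y)\le\max_{y'\in\mathcal Y}\langle\theta-y,y'-y\rangle\le p\,1[|Z|\le p/\beta]+\big(p\beta|Z|-(R-p)\big)_+ .$$
The integer $\sqrt d\,Z$ is odd and takes each value with probability at most $d^{-1/2}$. Hence $\mathbb P(|Z|\le s)\le2s$. Using $(u-v)_+\le u^2/(4v)$ and $\mathbb EZ^2=1$,
$$\mathcal S_{\mathcal M}(W)\le\frac{2p^2}\beta+\frac{p^2\beta^2}{4(R-p)} .$$
With $\beta=64p/\varepsilon$ and $R=p+8p\beta^2/\varepsilon$, the right side equals $\varepsilon p/16$.

Moreover, $\|W\|_F^2\le d\cdot\operatorname{poly}(p/\varepsilon)$ and the loss is $p$-Lipschitz in $W$. By (G3), $d\cdot\operatorname{poly}(p/\varepsilon)$ steps reach expected surrogate risk $\varepsilon p/8$. By (2), the expected target risk is at most $\varepsilon$.

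**Proof of (b).** Draw $w$ and $F$ uniformly. Modify the experiment so that the $n$ training keys and the test key are drawn without replacement. This changes its law by at most $(n+1)^2/H$ in total variation. If $c<\varepsilon/8$, this is at most $\varepsilon/4$ for large $p$.

The law of $F$ is invariant under permutations of the keys. In the modified experiment, the keys therefore form a uniform tuple of distinct keys, independent of $w$ and of all the pairs $(\xi_i,t_i)$, including the test pair. In particular, **the training sample is independent of $w$**.

Let $j=t-\sigma$ be the value of $F$ at the test key. Each $j\in\{1,\dots,h-1\}$ has probability $1/h$, whatever $\xi$ and $w$ are. Condition on such a value. Then $\xi$ and $w$ are still uniform, and independent of each other, of the training sample and of the test key.

Alice, holding $\xi$, and Bob, holding $w$, simulate this conditional experiment as follows.

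1. They draw the training sample and the test key $\omega$ with public coins.
2. Bob draws $F$ uniformly subject to $F(\omega)=j$ and $F(\omega_i)=t_i-1[\langle w,\xi_i\rangle>0]$ for $i\le n$.
3. Alice runs the learner, and Bob plays the oracle.
4. Alice reads a uniform coordinate of the last block of $\hat y$, and subtracts $j$ modulo 2.

Since $t=j+\sigma$, Alice obtains $\sigma$ exactly when that coordinate is correct. By Lemma 3, for small enough $c$, it is wrong with probability at least $1/2-\varepsilon/4$. For large $p$ we have $p_1/p\ge1-\varepsilon/2$. The expected risk, averaged over the problems, is therefore at least
$$\Big(1-\frac\varepsilon2\Big)^2\Big(\frac12-\frac\varepsilon4\Big)-\frac\varepsilon4\ \ge\ \frac12-\varepsilon .\qquad\square$$
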